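\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\1}{\mathbf{1}}
\allowdisplaybreaks

\title[The truncated Fourier transform at many frequencies]{Limit behaviour in total variation of the truncated Fourier transform of L\'evy-driven CARMA processes at a growing number of frequencies}
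\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the joint law of the truncated Fourier transform of a L\'evy-driven CARMA process on an arbitrary set of $d$ Fourier frequencies from a bounded band on which the spectral density is positive. The process is observed on $[0,T]$, continuously or on a sufficiently fine non-equidistant grid. The noise satisfies a mild smoothness condition, which is not needed for continuous records and frequencies bounded away from zero.

For two models with $r>2$ moments whose spectral densities agree asymptotically on the set, and for $d=O(T^{1-2/r})$, we show that the total variation distance between the two laws is $2\Phi(\Delta/2)-1+o(1)$. Here $\Delta$ is an explicit Euclidean distance between the polyspectra. For non-Gaussian noise with eight moments it follows that the ordinates are asymptotically jointly Gaussian if and only if the frequency set has $o(T^2)$ additive quadruples and, when the third cumulant is non-zero, $o(T)$ additive triples. The critical number of ordinates is $T^{2/3}$ for a window around a positive frequency and $T^{3/4}$ for the best possible set. We also obtain local asymptotic normality with Whittle's information for $d\to\infty$, $d=O(T^{1-2/r})$, even where the ordinates are far from jointly Gaussian.
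\end{abstract}
\maketitle

\section{Introduction}

L\'evy-driven CARMA processes (Brockwell \cite{Bro}) are a standard model for time series observed at irregular times. Fechner and Stelzer \cite{FS} proved that their truncated Fourier transform on $[0,T]$ is asymptotically Gaussian and independent across finitely many frequencies. They showed that this persists for the trapezoidal approximation on a non-equidistant grid with $N$ points and mesh $h_{\max}$ when $Nh_{\max}^3\to0$, and they proposed smoothing and Whittle estimation as the next steps. For related results at finitely many frequencies in discrete time see Brillinger \cite{Bri}, Lahiri \cite{Lah} and Peligrad and Wu \cite{PW}.

Every consistent procedure in the frequency domain uses a growing number of ordinates, and it is customary to go on treating them as independent Gaussian variables. For Gaussian series this has been justified at the level of likelihoods by Choudhuri, Ghosal and Roy \cite{CGR} and Golubev, Nussbaum and Zhou \cite{GNZ}. For non-Gaussian series the available results concern particular statistics. Examples are the maximum of the periodogram (Davis and Mikosch \cite{DM}), its non-linear functionals (Fa\"y and Soulier \cite{FSo}), and the Whittle estimator for CARMA processes under renewal sampling (Bosserhoff, Francisci and Stelzer \cite{BFS}). Goodwin, Quiroz, Kohn and Li \cite{GQKL} use the Whittle likelihood for Bayesian inference on L\'evy-driven CARMA processes and examine the Gaussian approximation by simulation. Two questions arise. On which sets of frequencies are the ordinates jointly Gaussian? What information do they carry when they are not?

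The closest general result that we know is the entropic central limit theorem of Bubeck and Ganguly \cite[Theorem 3]{BG} for $D$ orthonormal linear forms in $n$ independent variables. Its bound is at least of order $D^2/n$, so it stops at $D=o(\sqrt n)$. An exact limit for a total variation distance in growing dimension was found by R\'acz and Richey \cite{RR} for Gaussian Wishart matrices. Polyspectra have long served to extract non-Gaussian information, see Lii and Rosenblatt \cite{LR}, Brillinger \cite{Bri85} and Velasco and Lobato \cite{VL}. Matsubara \cite{Mat} gave formal expansions of the joint density of Fourier modes in terms of them.

In this paper we answer both questions for Fourier frequencies in a bounded band on which the spectral density is positive. The condition of \cite{FS} on the grid is sufficient throughout. The noise must have a Brownian part or a L\'evy density bounded below on some interval, unless the record is continuous and the frequencies stay away from zero.

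The main result, Theorem \ref{thm:main}, compares two models with $r>2$ moments on a set of $d=O(T^{1-2/r})$ frequencies on which their spectral densities agree asymptotically. It gives the total variation distance as $2\Phi(\Delta/2)-1+o(1)$, where $\Delta$ is a Euclidean distance between polyspectra. For bounded $\Delta$ it also gives the likelihood ratio. Neither of the two laws has to be close to a Gaussian one. We draw three consequences.
\begin{enumerate}
\item For non-Gaussian noise with eight moments, and with no restriction on $d$, joint normality is decided by the numbers of additive triples and quadruples in the frequency set. No lower moment suffices for this criterion.
\item For $d\to\infty$ and $d=O(T^{1-2/r})$, the exact likelihood of the ordinates is locally asymptotically normal in the CARMA coefficients, with Whittle's score and information.
\item Given $2m-2$ moments, two noises whose cumulants first differ at order $m$ become distinguishable from the lowest $d$ frequencies exactly at $d\asymp T^{(m-2)/(m-1)}$.
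\end{enumerate}

The proof interpolates between two infinitely divisible laws and bounds differential operators, applied to the intermediate laws, by the Euclidean norm of their coefficients, with constants free of the dimension. Several ingredients are borrowed. Integration by parts in jump sizes and jump times is classical, see \cite{BC,CP}. Higher derivatives are obtained from convolutions with finite Fisher information, as in \cite{BCG}. We use the diagram formula for Appell polynomials \cite{GS}, and the principle of Nualart and Peccati \cite{NP} that small contractions imply normality.

Section \ref{sec2} contains the model and the assumptions. In Section \ref{sec3} we state and prove the main theorem and derive the first two consequences. Section \ref{sec4} computes the thresholds in examples, and Section \ref{sec5} lists what remains open.

\subsection*{Notation}
We write $\TV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$, also for random vectors in place of their laws, and $\|\rho\|_1$ for the total mass of $|\rho|$ when $\rho$ is a signed measure. The standard normal distribution function is $\Phi$. We identify $\C^d$ with $\R^{2d}$ and order symmetric matrices in the usual way. Limits are taken as $T\to\infty$. Positive constants $c,C$ do not depend on $T$ or on the frequency set. Unless stated otherwise, they may depend on the orders of the tensors and polynomials involved.

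\section{Preliminaries}\label{sec2}

Let $a(z)=z^p+a_1z^{p-1}+\dots+a_p$ and $b(z)=b_0+\dots+b_{p-1}z^{p-1}$ be real polynomials. Let $L$ be a two-sided L\'evy process with Brownian variance $\sigma_B^2$ and L\'evy measure $\nu$. The stationary CARMA process of the \emph{model} $(a,b,L)$ is
$$Y(t)=\int_\R g(t-u)\,dL(u),\qquad \int_0^\infty e^{-i\omega t}g(t)\,dt=H(\omega):=\frac{b(i\omega)}{a(i\omega)},$$
where $g$ vanishes on $(-\infty,0)$, see \cite{Bro}. We absorb the scale of the noise into $b$, so that the spectral density is $f=|H|^2/(2\pi)$.

Fix $\omega_{\max}>0$ and put $\omega_k=2\pi k/T$. For each $T$ let $S=S_T$ be a non-empty subset of $\{k\in\N:\omega_k\le\omega_{\max}\}$, and put
$$d=|S|,\qquad D=2d,\qquad \eps=D/T.$$
Models may depend on $T$. The compact set and the numbers $r$ and $c_0$ in the following assumptions may not.

\begin{assumption}\label{A1}
The pair $(a,b)$ lies in a compact set of pairs for which all zeros of $a$ have negative real parts and $b(i\omega)\ne0$ for $|\omega|\le\omega_{\max}$.
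\end{assumption}

Thus $c\le|H|\le C$ on the band, and $|g^{(l)}(t)|\le Ce^{-ct}$ for $t>0$ and $l\le2$.

\begin{assumption}\label{A2}
We have $\E L(1)=0$ and $\E L(1)^2=1$. For some $r>2$, $\int_{|z|>x}|z|^r\nu(dz)\to0$ as $x\to\infty$, uniformly in $T$.
\end{assumption}

For a fixed noise the last condition says that $\E|L(1)|^r<\infty$. We put $M=\lfloor r\rfloor$. The cumulants of $L(1)$ are $\kappa_2=1$ and $\kappa_m=\int z^m\nu(dz)$ for $3\le m\le M$.

\begin{assumption}\label{A3}
Either $Y$ is observed on all of $[0,T]$, or it is observed at deterministic times $0=x_0<\dots<x_{N-1}=T$ whose gaps $h_l=x_{l+1}-x_l$ satisfy $h_l\le1$ and $d\sum_lh_l^3=o(T)$.
\end{assumption}

Since $d=O(T)$, the condition $Nh_{\max}^3\to0$ implies this for every $S$ and large $T$. For a continuous record we put $\cT_T(\omega)=T^{-1/2}\int_0^TY(t)e^{-i\omega t}dt$. For a grid we use the trapezoidal rule,
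$$\cT_T(\omega)=\frac1{\sqrt T}\sum_l\frac{h_l}2\Big(Y(x_l)e^{-i\omega x_l}+Y(x_{l+1})e^{-i\omega x_{l+1}}\Big).$$

\begin{assumption}\label{A4}
For some $c_0>0$ one of the following holds.
\begin{enumerate}
\item[(i)] $\sigma_B^2\ge c_0$.
\item[(ii)] $\nu(dz)\ge c_0\,dz$ on an interval of length $c_0$ inside $[-1/c_0,1/c_0]$.
\item[(iii)] The record is continuous, $\omega_k\ge c_0$ for $k\in S$, and $\nu(c_0\le|z|\le1/c_0)\ge c_0$.
\end{enumerate}
\end{assumption}

For continuous records and frequencies bounded away from zero, every fixed noise satisfies (i) or (iii). This includes compound Poisson processes on a lattice.

The additive structure of $S$ enters through
$$\mathcal Z_m=\{(k_1,\dots,k_m)\in(S\cup-S)^m:k_1+\dots+k_m=0\},\qquad N_m=|\mathcal Z_m|\le D^{m-1}.$$
In particular, $N_4$ is the additive energy of $S\cup-S$.

We need some notation for tensors. For $A\in(\R^D)^{\otimes m}$, let $|A|$ be the Euclidean norm and let $A[u^l]$ be the contraction of $l$ indices with $u$. Splitting the indices into two non-empty groups turns $A$ into a matrix. We write $\|A\|_*$ for the largest operator norm obtained in this way. For a polynomial $P(u)=\sum_mA_m[u^m]$ with symmetric $A_m$ we put
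$$\|P\|^2=\sum_mm!\,|A_m|^2.$$
For non-symmetric $A_m$ the right-hand side is an upper bound. Hence $\|PP'\|\le C\|P\|\|P'\|$ for polynomials of bounded degree.

\begin{lemma}\label{lem:net}
Let the indices of tensors $A_1,\dots,A_n,B_1,\dots,B_l$ be matched in pairs and summed over. Suppose that no two indices of one tensor are matched. Suppose also that each $B_j$ is matched only with tensors $A_i$, and with at least two of them. Then the sum is at most $\prod_i|A_i|\prod_j\|B_j\|_*$ in modulus.
\end{lemma}

\begin{proof}
Contract each $B_j$ into one of the $A_i$ with which it is matched. This multiplies $|A_i|$ by at most $\|B_j\|_*$ and creates no match inside a tensor. Then merge the remaining tensors two at a time along all their common indices. By the Cauchy--Schwarz inequality, the norm of a merged tensor is at most the product of the two norms.
\end{proof}

Finally we recall the matrix Chernoff inequalities \cite[Theorem 5.1.1]{Tro}. Let $\Gamma$ be a finite sum of independent positive semidefinite $D\times D$ matrices of operator norm at most $\ell$, and let $\lambda=\lambda_{\min}(\E\Gamma)$. Then
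\begin{equation}\label{chernoff}
\P\big(\lambda_{\min}(\Gamma)\le\lambda/2\big)\le De^{-\lambda/(8\ell)},\qquad \E\|\Gamma\|_{\rm op}\le2\|\E\Gamma\|_{\rm op}+\ell\log D.
\end{equation}

\section{Limit behaviour of the Fourier transform at many frequencies}\label{sec3}

Consider two models, indexed by $j=0,1$, with the same frequency set and the same observation scheme. Put $G=H_1/H_0$ and
\begin{equation}\label{Delta}
\Delta_T^2=\sum_{m=2}^M\frac1{m!\,T^{m-2}}\sum_{k\in\mathcal Z_m}\Big|\kappa_m^{(1)}G(\omega_{k_1})\cdots G(\omega_{k_m})-\kappa_m^{(0)}\Big|^2.
\end{equation}
Up to a power of $2\pi$, the polyspectrum of order $m$ is $\kappa_mH(\omega_{k_1})\cdots H(\omega_{k_m})$. So \eqref{Delta} is a weighted squared distance between polyspectra. Its term $m=2$ is $\sum_{k\in S}(f_1(\omega_k)/f_0(\omega_k)-1)^2$.

Let $\cP_j$ be the law under model $j$ of
$$Z=\big(\sqrt2\,\cT_T(\omega_k)/H_0(\omega_k)\big)_{k\in S}\in\R^D.$$
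The normalisation is invertible and does not affect distances or likelihood ratios. Define
$$\phi(t)=\sqrt{2/T}\,\big(e^{-i\omega_kt}\big)_{k\in S}\1_{[0,T]}(t)\in\R^D,$$
so that $\int\phi\phi^\top dt=I$ and $|\phi|^2=\eps$ on $[0,T]$. Let $\psi_0=\phi$, and let $\psi_1$ arise from $\phi$ by multiplying the $k$-th complex coordinate by $G(\omega_k)$. The vector $\int\psi_j\,dL_j$ has the cumulant tensors $\bC_m^{(j)}=\kappa_m^{(j)}\int\psi_j^{\otimes m}dt$. Put
$$R(u)=\sum_{m=2}^M\frac1{m!}\big(\bC_m^{(1)}-\bC_m^{(0)}\big)[u^m].$$
A unitary change of coordinates sends $\psi_1(t)$ to $T^{-1/2}(G(\omega_k)e^{-i\omega_kt})_{k\in S\cup-S}$, and likewise $\psi_0(t)$ with $G$ replaced by $1$. In these coordinates $\int\psi_1^{\otimes m}dt$ has the entries $T^{1-m/2}\prod_lG(\omega_{k_l})$ on $\mathcal Z_m$ and vanishes elsewhere. Therefore
\begin{equation}\label{Rnorm}
\|R\|=\Delta_T,\qquad \Big|\int\psi_j^{\otimes m}dt\Big|^2\le CT\eps^{m-1}.
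\end{equation}
For a tensor $B$ of order $l\ge1$ we have $\int\langle B,\psi_j^{\otimes l}\rangle^2dt\le C\eps^{l-1}|B|^2$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{flat}
\Big\|\int\psi_j^{\otimes m}dt\Big\|_*\le C\eps^{(m-2)/2},\qquad m\ge2.
\end{equation}
For a polynomial $P$ of degree at most $M$, its Appell polynomial under model $0$ is
\begin{equation}\label{appell}
\cA P(x)=P(\nabla_v)\exp\Big(\langle v,x\rangle-\sum_{m=2}^M\frac{\bC^{(0)}_m[v^m]}{m!}\Big)\Big|_{v=0}.
\end{equation}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let both models satisfy Assumptions \ref{A1}--\ref{A4}. Suppose that
$$d=O(T^{1-2/r})\qquad\text{and}\qquad\max_{k\in S}\Big|\frac{f_1(\omega_k)}{f_0(\omega_k)}-1\Big|\to0.$$
Then
\begin{equation}\label{mainTV}
\TV(\cP_0,\cP_1)=2\Phi(\Delta_T/2)-1+o(1).
\end{equation}
If $\Delta_T\to\Delta<\infty$, then $\cP_0$ and $\cP_1$ are mutually contiguous and, under $\cP_0$,
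\begin{equation}\label{mainLR}
\log\frac{d\cP_1}{d\cP_0}=\cA R(Z)-\frac{\Delta^2}2+o_\P(1),\qquad\cA R(Z)\xrightarrow{\ d\ }\mathcal N(0,\Delta^2).
\end{equation}
In \eqref{mainLR}, $R$ may be replaced by any polynomial $R'$ of degree at most $M$ with $\|R'-R\|\to0$.
\end{theorem}

As usual, $d\cP_1/d\cP_0$ is the density of the absolutely continuous part. The proof takes up the next two subsections.

\subsection{Smoothing properties and non-equidistant grids}\label{sec31}

In this subsection we work with one model at a time and drop its index from $L$. The first two lemmas use only second moments, Assumptions \ref{A1}, \ref{A3} and \ref{A4}, and the bound $\eps=O(T^{-c})$, which we assume from now on.

Call a square integrable function $\psi\colon\R\to\R^D$ \emph{admissible} if $|\psi|^2\le C\eps$ on $[0,T]$ and $\int_0^T\psi\psi^\top dt\ge cI$. In case (iii) of Assumption \ref{A4} we also require that $\psi$ is $C^2$ on $[0,T]$, with
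$$|\psi'|^2+|\psi''|^2\le C\eps,\quad\int_0^T\psi'\psi'^\top dt\ge cI,\quad\int_0^T(\psi'\psi'^\top+\psi''\psi''^\top)\,dt\le CI.$$
Both $\psi_0$ and $\psi_1$ are admissible, since differentiation multiplies their $k$-th coordinate by $-i\omega_k$. We write $L^s$ for a L\'evy process whose characteristic exponent is $s$ times that of $L$.

\begin{lemma}\label{lem:ibp}
Let $\psi$ be admissible, let $s\in(0,1]$ be fixed and let $W=\int\psi\,dL^s$. For large $T$ one can realise $W$ together with a random variable $\chi\in[0,1]$ and a random vector $V$ such that, for all $F\in C_b^1(\R^D)$,
$$\E[\chi\nabla F(W)]=\E[F(W)V],\qquad\E VV^\top\le\frac CsI,\qquad\P(\chi\ne1)\le T^{-4}.$$
The constant $C$ does not depend on $s$.
\end{lemma}

\begin{proof}
We follow the three cases of Assumption \ref{A4}.

(i) The Brownian part on $[0,T]$ contributes to $W$ an independent Gaussian summand $U$ with covariance $\Sigma\ge csI$. Take $\chi=1$ and $V=\Sigma^{-1}U$.

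(ii) The measure $\nu$ dominates $c\varrho(z)dz$, where $\varrho$ is a $C^1$ probability density of $\sin^2$ shape with Fisher information $J\le C$. Split off from $L^s$ a compound Poisson process with rate $cs$ and jump density $\varrho$. Let $(t_l,z_l)_{l\le n}$ be its jumps in $[0,T]$, listed in random order, and put $\Gamma=\sum_l\psi(t_l)\psi(t_l)^\top$.

We have $n\ge csT/2$ except with probability exponentially small in $T$. Given $n$, the times are independent and uniform. By \eqref{chernoff} with $\ell=C\eps$, there is $c_1>0$ such that $\Gamma\ge c_1sI$ outside an event whose probability decays faster than any power of $T$. Let $\chi=\1_{\{\Gamma\ge c_1sI\}}$ and
$$V=-\chi\,\Gamma^{-1}\sum_l\psi(t_l)\frac{\varrho'(z_l)}{\varrho(z_l)}.$$
Integration by parts in the $z_l$, given the times, proves the identity. The conditional second moment of $V$ is $\chi J\Gamma^{-1}\le Cs^{-1}I$.

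(iii) Split off a compound Poisson process with rate $c_0s$ and jumps $(t_l,z_l)_{l\le n}$ such that $c_0\le|z_l|\le1/c_0$. Let $w$ be smooth with compact support in $(0,T)$, with $0\le w\le1$, $|w'|\le2$ and $w=1$ on $[1,T-1]$. Put $y_l=w(t_l)z_l\psi'(t_l)$ and
$$\Gamma=\sum_lz_ly_l\psi'(t_l)^\top,\qquad\Xi=\sum_l(\psi'\psi'^\top+\psi''\psi''^\top)(t_l).$$
Since $\int w\psi'\psi'^\top dt\ge(c-C\eps)I$, we find as in (ii) that $\Gamma\ge2c_1sI$ outside an event whose probability decays faster than any power of $T$. Also $\E\|\Xi\|_{\rm op}\le Cs$ for large $T$, by \eqref{chernoff}. Put
$$\chi=\min\Big\{1,\Big(\frac{\lambda_{\min}(\Gamma)}{c_1s}-1\Big)_+\Big\},\qquad U_l=\chi\,y_l^\top\Gamma^{-1}e,$$
where $e$ is a unit vector.

Given $n$ and the jump sizes, $U=(U_l)$ is a Lipschitz vector field in the jump times on the torus $(\R/T\mathbb Z)^n$, and $U_l$ vanishes for $t_l$ near $0$ and $T$. Moreover, $\sum_lU_l\partial_{t_l}F(W)=\chi\langle e,\nabla F(W)\rangle$. Thus the identity holds with $\langle V,e\rangle=-\operatorname{div}U$, which is linear in $e$. Expansion in Fourier series on the torus shows that
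$$\E(\operatorname{div}U)^2\le\E\sum_{l,l'}(\partial_{t_l}U_{l'})^2.$$
The derivative falls on $y_{l'}$, on $\Gamma^{-1}$ or on $\chi$. We have $\sum_ly_ly_l^\top\le\Gamma$, and $\|\Gamma^{-1}\|_{\rm op}\le C/s$ where $\chi>0$. For every $v$,
$$\sum_l\langle\partial_{t_l}y_l,v\rangle^2\le Cv^\top\Xi v,\qquad\sum_l|(\partial_{t_l}\Gamma)v|^2\le C\eps\,v^\top\Xi v.$$
Finally, $|\partial_{t_l}\chi|\le Cs^{-1}\1_{\{\chi\ne1\}}$ almost everywhere. So the double sum is at most
$$C(s^{-2}+\eps s^{-3})\|\Xi\|_{\rm op}+Cs^{-3}n\1_{\{\chi\ne1\}}.$$
Its expectation is at most $C/s$ for large $T$.
\end{proof}

Apply the lemma to translates of a smooth function $F$ with values in $[0,1]$, and integrate along a segment. For fixed $s$ and any pair $(U,U')$ independent of $W$ we obtain
\begin{equation}\label{shift}
\TV(W+U,W+U')\le C\,\E|U-U'|+T^{-4}.
\end{equation}
This inequality lets us remove the boundary effects and the grid.

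\begin{lemma}\label{lem:grid}
Under model $j$ we have $\TV(Z,\int\psi_j\,dL)\to0$.
\end{lemma}

\begin{proof}
Write $\sqrt T\,\cT_T(\omega)=\int q_\omega(u)\,dL(u)$. For a continuous record $q_\omega$ is
$$q^c_\omega(u)=\int_0^Te^{-i\omega t}g(t-u)\,dt.$$
This vanishes for $u>T$ and is $O(e^{cu})$ for $u<0$. For $u\in[0,T]$,
$$q^c_\omega(u)-H(\omega)e^{-i\omega u}=-\int_T^\infty e^{-i\omega t}g(t-u)\,dt,$$
which is $O(e^{-c(T-u)})$ together with its first two derivatives.

For a grid, let $h(t)=h_l$ on $[x_l,x_{l+1})$ and $h=0$ outside $[0,T)$. Consider the trapezoidal error for $t\mapsto e^{-i\omega t}g(t-u)$ on the $l$-th cell. It is zero if the cell lies to the left of $u$, and at most $Ch_l$ if the cell contains $u$. If the cell lies to the right of $u$, the Lipschitz bound gives $Ch_l^2e^{-c(x_l-u)}$. Hence, for $u$ off the grid,
$$|q_\omega(u)-q^c_\omega(u)|\le Ch(u)+C\int_u^\infty h(t)e^{-c(t-u)}dt.$$
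The right-hand side is bounded. By Young's inequality its squared $L^2$ norm is at most $C\int h^2dt=C\sum_lh_l^3$.

It follows that $Z=\int\tilde\psi\,dL$ with $|\tilde\psi|^2\le C\eps$ and
$$\int|\tilde\psi-\psi_j|^2dt\le C\frac dT\Big(1+\sum_lh_l^3\Big)\to0.$$
In particular $\tilde\psi$ is admissible for large $T$. In case (iii) this uses the bound on the derivatives given above.

Now write $L=L'+L''$ with two independent copies of $L^{1/2}$. Use \eqref{shift} with $W=\int\psi_j\,dL'$ to replace $\int\psi_j\,dL''$ by $\int\tilde\psi\,dL''$. Then use it with $W=\int\tilde\psi\,dL''$ to replace $\int\psi_j\,dL'$ by $\int\tilde\psi\,dL'$. Both errors tend to zero by the It\^o isometry.
\end{proof}

From here to the end of Section \ref{sec32} the hypotheses of Theorem \ref{thm:main} are in force. In particular
\begin{equation}\label{size}
T\eps^{r/2}\le C.
\end{equation}
Choose $\delta=\delta_T\to0$ so slowly that $\tau:=\delta/\sqrt\eps\to\infty$ and, for both models,
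\begin{equation}\label{tail}
\delta^{-r}\int_{|z|>\tau}|z|^r\nu(dz)\to0.
\end{equation}
Let $L^\circ$ be the centred L\'evy process with Brownian variance $(1-T^{-2})\sigma_B^2$ and L\'evy measure $\bar\nu=(1-T^{-2})\nu|_{[-\tau,\tau]}$. For large $T$ it satisfies Assumption \ref{A4} with $c_0/2$ in place of $c_0$. Its variance is $1-\eta$, where
$$T^{-2}\le\eta\le T^{-2}+\int_{|z|>\tau}z^2\nu(dz).$$
Let $\bar L$ be the sum of $L^\circ$ and an independent Brownian motion of variance $\eta$. Let $\mu_j$ be the law of $\int\psi_j\,d\bar L_j$. It has a positive density and an entire cumulant generating function $K_j$. We denote its cumulant tensors by $\bar\bC_m^{(j)}$.

\begin{lemma}\label{lem:reg}
We have $\TV(\cP_j,\mu_j)\to0$. Further, $\bar\bC_2^{(j)}=\bC_2^{(j)}$ and $|\bar\bC_m^{(j)}-\bC_m^{(j)}|\to0$ for $3\le m\le M$. For all fixed integers $m\ge3$ and $n>r$,
\begin{equation}\label{small}
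\|\bar\bC_m^{(j)}\|_*\to0,\qquad\iint|z\psi_j(t)|^n\,\bar\nu_j(dz)\,dt\to0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{size} and \eqref{tail},
$$D\eta\le DT^{-2}+T\eps^{r/2}\delta^{2-r}\int_{|z|>\tau}|z|^r\nu(dz)\to0.$$
Each of $L$ and $\bar L$ is the sum of $L^\circ$ and an independent centred L\'evy process of variance $\eta$. So \eqref{shift}, with $W=\int\psi_j\,dL^\circ$, and Lemma \ref{lem:grid} give the first claim.

The variances of $L$ and $\bar L$ agree. For $3\le m\le M$, \eqref{Rnorm} bounds $|\bar\bC_m^{(j)}-\bC_m^{(j)}|$ by
$$C\sqrt{T\eps^{m-1}}\Big(T^{-2}+\tau^{m-r}\int_{|z|>\tau}|z|^r\nu(dz)\Big).$$
This tends to zero, because $\tau^{m-r}\sqrt{T\eps^{m-1}}=\delta^{m-r}\sqrt{T\eps^{r-1}}$ and $r-1\ge r/2$.

The $m$-th cumulant of $\bar L(1)$ is at most $\tau^{m-2}$ in modulus, so $\|\bar\bC_m^{(j)}\|_*\le C\delta^{m-2}$ by \eqref{flat}. The integral in \eqref{small} is at most $CT\eps^{r/2}\delta^{n-r}$.
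\end{proof}

For $s\in[0,1]$ let $\mu_s$ be the infinitely divisible law with cumulant generating function $K_s=(1-s)K_0+sK_1$. For a polynomial $P$, the distribution $P(-\nabla)\mu_s$ has the Fourier transform $P(u)e^{K_s(u)}$, $u\in i\R^D$. The next estimate is the key to the proof, because it does not involve the dimension.

\begin{lemma}\label{lem:der}
There is a constant $C_0$ with the following property. For each $n\ge1$ and all $T\ge T_0(n)$,
$$\|P(-\nabla)\mu_s\|_1\le C_0^n\|P\|$$
for all $s\in[0,1]$ and all polynomials $P$ of degree at most $n$.
\end{lemma}

\begin{proof}
In this proof no constant depends on $n$. The law $\mu_s$ has the law of $\int\psi_j\,d\bar L_j^{1/2}$ as a convolution factor, for $j=0$ or for $j=1$. It suffices to treat this factor. It is the law of $W_1+\dots+W_n$, where the $W_l$ are independent copies of $\int\psi_j\,d\bar L_j^{1/(2n)}$.

Write $W_1=W^\circ+U$, where $W^\circ$ comes from $L^\circ$ and $U$ is an independent Gaussian vector with covariance $\Sigma\ge cn^{-1}T^{-2}I$. Take $\chi$ and $V$ from Lemma \ref{lem:ibp} for $W^\circ$, and put $V_1=V+(1-\chi)\Sigma^{-1}U$. Then
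$$\E\nabla F(W_1)=\E[F(W_1)V_1],\qquad\E V_1V_1^\top\le CnI.$$
Take independent copies $(W_l,V_l)$ and integrate by parts once in each of $W_1,\dots,W_m$. For a tensor $A$ of order $m\le n$ and $F\in C_b^\infty$ we get
$$\E\Big\langle A,\nabla^mF\Big(\sum_lW_l\Big)\Big\rangle=\E\Big[F\Big(\sum_lW_l\Big)\langle A,V_1\otimes\dots\otimes V_m\rangle\Big].$$
By independence, the second moment of the last factor is at most $(Cn)^m|A|^2$. For $P=\sum_mA_m[u^m]$ this yields
$$\|P(-\nabla)\mu_s\|_1\le\sum_m(Cn)^{m/2}|A_m|\le\Big(\sum_m\frac{(Cn)^m}{m!}\Big)^{1/2}\|P\|\le e^{Cn/2}\|P\|.\qedhere$$
\end{proof}

Multiplying a Fourier transform by $e^{\langle u,y\rangle}$ translates the measure. Hence, if the $P_\alpha$ are polynomials of degree at most $n$, then
\begin{equation}\label{mix}
e^{K_s(u)}\int P_\alpha(u)\,e^{\langle u,y_\alpha\rangle}\,\pi(d\alpha)
\end{equation}
is the Fourier transform of a measure of norm at most $C_0^n\int\|P_\alpha\|\,\pi(d\alpha)$. Taylor remainders have this form. Indeed, for integers $n\ge0$ and $l\ge1$ with $n+l>r$, dropping the index $j$,
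\begin{equation}\label{taylor}
\begin{split}
\nabla^nK(u)={}&\sum_{m=0}^{l-1}\frac{\bar\bC_{n+m}[u^m]}{m!}\\
&+\int_0^1\frac{(1-\theta)^{l-1}}{(l-1)!}\iint(z\psi)^{\otimes n}\langle u,z\psi\rangle^le^{\theta\langle u,z\psi\rangle}\,\bar\nu(dz)\,dt\,d\theta,
\end{split}
\end{equation}
where $\bar\bC_0=0$ and $\bar\bC_1=0$.

\subsection{Appell polynomials and the likelihood ratio}\label{sec32}

For any polynomial $P$ put
$$\bar\cA P(x)=P(\nabla_v)e^{\langle v,x\rangle-K_0(v)}\big|_{v=0}.$$
If $\mu_0$ were Gaussian, we would have $P(-\nabla)\mu_0=(\bar\cA P)\mu_0$. This identity survives approximately, although $\mu_0$ may be almost singular to every Gaussian law.

\begin{lemma}\label{lem:app}
If $P=P_T$ has bounded degree and bounded norm, then
$$\|P(-\nabla)\mu_0-(\bar\cA P)\mu_0\|_1\to0.$$
\end{lemma}

\begin{proof}
We may take $P(u)=A[u^m]$, and we drop the index $0$. The Fourier transform of $(\bar\cA P)\mu$ is
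$$e^{K(u)}P(\nabla_v)e^{K(u+v)-K(u)-K(v)}\big|_{v=0}=e^{K(u)}\sum_\pi\Big\langle A,\bigotimes_{\beta\in\pi}\big(\nabla^{|\beta|}K(u)-\nabla^{|\beta|}K(0)\big)\Big\rangle,$$
where $\pi$ runs over the partitions of $\{1,\dots,m\}$. In the factor of a block of size $n$ insert \eqref{taylor} with $l=\max\{M+1-n,1\}$, and multiply out. The constant terms cancel. Each block therefore contributes either a remainder or a cumulant tensor which has at least one index on $A$ and at least one on $u$.

Since $\bar\bC_2=I$, the term in which every block contributes $\bar\bC_2$ is $P(u)e^{K(u)}$. Every other term has the form \eqref{mix} with bounded degree. Its polynomial has norm at most $C|A|$, times a factor $\|\bar\bC_{m'}\|_*$ for each cumulant tensor $\bar\bC_{m'}$, times a factor $|z\psi|^{n+l}$ for each remainder. At least one cumulant tensor of order $\ge3$ or one remainder occurs. The claim follows from \eqref{small}.
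\end{proof}

Define $\bar R$ like $R$, using the tensors $\bar\bC_m^{(j)}$. By Lemma \ref{lem:reg}, $\|\bar R-R\|\to0$. The coefficient tensors $A_2,\dots,A_M$ of $\bar R$ satisfy
\begin{equation}\label{Rflat}
\|A_m\|_*\to0.
\end{equation}
For $m\ge3$ this is \eqref{small}. For $m=2$ it is the hypothesis on $f_1/f_0$.

\begin{lemma}\label{lem:mom}
For polynomials of bounded degree, $\int(\bar\cA P)^2d\mu_0\le C\|P\|^2$. Suppose further that $\Delta_T\to\Delta<\infty$. Put $Q_n=\bar\cA(\bar R^n)$, and define $\He_n$ by $\sum_nt^n\He_n(x)/n!=e^{tx-t^2\Delta^2/2}$. Then, under $\mu_0$ and for fixed $n$,
$$Q_1\xrightarrow{\ d\ }\mathcal N(0,\Delta^2),\qquad Q_n-\He_n(Q_1)\to0\text{ in }L^2,\qquad\|\bar R^n\|^2\to n!\,\Delta^{2n}.$$
\end{lemma}

\begin{proof}
Differentiating the identity
$$\int\prod_le^{\langle v_l,x\rangle-K_0(v_l)}\mu_0(dx)=\exp\Big(K_0\Big(\sum_lv_l\Big)-\sum_lK_0(v_l)\Big)$$
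gives the diagram formula. For homogeneous polynomials $P_l$, call the indices of the coefficient tensor of $P_l$ the $l$-th row. Then $\int\prod_l\bar\cA P_l\,d\mu_0$ is a sum over the partitions of all indices in which every block meets at least two rows. Each block $\beta$ is contracted with $\bar\bC^{(0)}_{|\beta|}$.

By Lemma \ref{lem:net}, each term is at most $C\prod_l\|P_l\|\prod_\beta\|\bar\bC^{(0)}_{|\beta|}\|_*$. This proves the first claim. By \eqref{small} it also shows that, for bounded norms, all partitions other than pairings contribute $o(1)$.

Now consider $\int\prod_lQ_{n_l}\,d\mu_0$. Multiply out $\bar R^{n_l}$, so that the $l$-th row consists of $n_l$ tensors from $\{A_2,\dots,A_M\}$, which we call vertices. A pairing of the indices is a graph on the vertices with no edge inside a row. Its value is the product of the values of its components.

A component with at least three vertices contains a vertex with two different neighbours. Taking this vertex as $B_1$ in Lemma \ref{lem:net}, we see from \eqref{Rflat} that the component contributes $o(1)$. A component with two vertices joins two copies of the same $A_m$, in one of $m!$ ways. Summing over $m$, it contributes $\|\bar R\|^2\to\Delta^2$. Thus, in the limit, we sum over the pairings of the vertices with no pair inside a row, with weight $\Delta^2$ for each pair. By Wick's formula,
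$$\int\prod_lQ_{n_l}\,d\mu_0\to\E\prod_l\He_{n_l}(\xi),\qquad\xi\sim\mathcal N(0,\Delta^2).$$
The case in which all $n_l$ equal $1$ gives the convergence of $Q_1$, by the method of moments. Expanding the square gives $\int(Q_n-\He_n(Q_1))^2d\mu_0\to0$. Finally, $\|\bar R^n\|^2$ is exactly the sum over the pairings between two rows $\bar R^n$, so it tends to $\E\He_n(\xi)^2=n!\,\Delta^{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Passing to subsequences, we may assume that $\Delta_T\to\Delta\in[0,\infty]$. Suppose first that $\Delta<\infty$.

Write $K_1-K_0=\bar R+\mathcal E$. Here $\mathcal E$ is the difference of the two remainders in \eqref{taylor} for $n=0$ and $l=M+1$. For fixed $n\ge1$,
$$\frac d{ds}\sum_{l<n}\frac{(1-s)^l}{l!}\bar R^le^{K_s}=\sum_{l<n}\frac{(1-s)^l}{l!}\bar R^l\mathcal Ee^{K_s}+\frac{(1-s)^{n-1}}{(n-1)!}\bar R^ne^{K_s}.$$
By \eqref{mix} and \eqref{small}, the sum on the right is the Fourier transform of a measure of norm $o(1)$, uniformly in $s$. Integrating over $s\in[0,1]$ and using Lemma \ref{lem:der}, we get
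$$\Big\|\mu_1-\sum_{l<n}\frac1{l!}\bar R^l(-\nabla)\mu_0\Big\|_1\le\frac{C_0^{Mn}\|\bar R^n\|}{n!}+o(1).$$
Let $\Lambda=d\mu_1/d\mu_0$. Lemmas \ref{lem:app} and \ref{lem:mom} turn the last bound into
$$\limsup_{T\to\infty}\int\Big|\Lambda-\sum_{l<n}\frac{\He_l(Q_1)}{l!}\Big|\,d\mu_0\le\frac{(C_0^M\Delta)^n}{\sqrt{n!}}.$$
The right-hand side tends to zero as $n\to\infty$. The variables $Q_1$ are tight, and $\sum_l\He_l(x)/l!$ converges locally uniformly to $e^{x-\Delta^2/2}$. Hence
\begin{equation}\label{LRreg}
\Lambda-e^{Q_1-\Delta^2/2}\to0\quad\text{in $\mu_0$-probability}.
\end{equation}
By bounded convergence, with $\xi\sim\mathcal N(0,\Delta^2)$,
$$\TV(\mu_0,\mu_1)=\int(1-\Lambda)_+\,d\mu_0\to\E\big(1-e^{\xi-\Delta^2/2}\big)_+=2\Phi(\Delta/2)-1.$$
Together with Lemma \ref{lem:reg} this proves \eqref{mainTV}.

For every $x>0$,
$$\int_{\{\Lambda\le x\}}\Big|\frac{d\cP_1}{d\cP_0}-\Lambda\Big|\,d\cP_0\le\|\cP_1-\mu_1\|_1+x\|\cP_0-\mu_0\|_1\to0.$$
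So \eqref{LRreg} holds with $\cP_j$ in place of $\mu_j$. The limit of the likelihood ratio is positive and has mean one. Mutual contiguity follows from Le Cam's first lemma \cite[Lemma 6.4]{vdV}.

To obtain \eqref{mainLR} we must replace $Q_1$ by $\cA R'$. By Leibniz' rule and \eqref{appell}, $\cA R'=\bar\cA R''$, where
$$R''=\exp\Big(\sum_{m=3}^M\frac{(\bar\bC_m^{(0)}-\bC_m^{(0)})[\nabla^m]}{m!}\Big)R'.$$
Only finitely many terms of the exponential series act on $R'$. Lemma \ref{lem:reg} gives $\|R''-\bar R\|\to0$. By the first claim of Lemma \ref{lem:mom}, $\cA R'-Q_1\to0$ in $L^2(\mu_0)$, and hence in $\cP_0$-probability.

It remains to treat $\Delta=\infty$. Adding one element to a frequency set adds at most $2mD^{m-2}$ tuples to $\mathcal Z_m$. It therefore increases \eqref{Delta} by at most a constant $C$. Given $x>0$ and large $T$, we can thus choose a subset of $S$ for which \eqref{Delta} lies in $[x^2,x^2+C]$. This subset satisfies all hypotheses, and discarding coordinates does not increase total variation. So $\liminf\TV(\cP_0,\cP_1)\ge2\Phi(x/2)-1$ for every $x$.
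\end{proof}

\subsection{Joint normality and Whittle's information}

We first determine the sets on which the limit law of \cite{FS} holds in total variation. For a single model put $Z=(\sqrt2\,\cT_T(\omega_k)/H(\omega_k))_{k\in S}$. Let $\gamma_D$ be the standard normal law on $\R^D$.

\begin{theorem}\label{thm:gauss}
Let a fixed model with $\nu\ne0$ satisfy Assumptions \ref{A1}--\ref{A4} with $r=8$. For every choice of the sets $S$,
$$\TV(Z,\gamma_D)=2\Phi(\Delta_*/2)-1+o(1),\qquad\Delta_*^2=\frac{\kappa_3^2N_3}{6T}+\frac{\kappa_4^2N_4}{24T^2}.$$
In particular, $\TV(Z,\gamma_D)\to0$ if and only if $N_4=o(T^2)$ and $\kappa_3^2N_3=o(T)$. This is possible only if $d=o(T^{3/4})$.
\end{theorem}

\begin{proof}
Note that $\kappa_4>0$. The $D^2$ sums $k+k'$ with $k,k'\in S\cup-S$ take at most $CT$ values. By the Cauchy--Schwarz inequality,
\begin{equation}\label{energy}
N_4\ge cD^4/T.
\end{equation}
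Suppose that $\Delta_*$ is bounded. Then $d=O(T^{3/4})$ by \eqref{energy}. Apply Theorem \ref{thm:main} with the given model as model $1$, and with the same $(a,b)$ and Brownian noise as model $0$. By Lemma \ref{lem:grid}, $\TV(\cP_0,\gamma_D)\to0$. For $m\ge4$,
$$N_m=\int_0^1\Big(\sum_{k\in S\cup-S}e^{2\pi ikx}\Big)^mdx\le D^{m-4}N_4.$$
So the terms of \eqref{Delta} with $m\ge5$ are $O(\eps)$, and $\Delta_T^2=\Delta_*^2+o(1)$.

If $\Delta_*\to\infty$ along a subsequence, pass to subsets as at the end of the previous proof. The last assertion follows from \eqref{energy}.
\end{proof}

When $\Delta_*$ is bounded, \eqref{mainLR} also identifies an asymptotically most powerful test of Brownian noise against $L$. Let $X(t)=\langle Z,\phi(t)\rangle$ be the whitened and filtered signal. The test rejects for large values of
$$\int_0^T\Big(\frac{\kappa_3}6X(t)^3+\frac{\kappa_4}{24}\big(X(t)^4-6\eps X(t)^2+3\eps^2\big)\Big)dt.$$

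With heavier tails, a single jump can become visible before the cumulants do.

\begin{prop}\label{prop:heavy}
Let a fixed model satisfy Assumptions \ref{A1}--\ref{A4}. Suppose that $\nu(|z|>x)\ge cx^{-\alpha}$ for some $\alpha>2$ and all large $x$. If $d\ge T^{1-2/\alpha+\beta}$ for some $\beta>0$, then $\TV(Z,\gamma_D)\to1$.
\end{prop}

\begin{proof}
Decreasing $\beta$ and passing to subsets, we may assume that $\beta<2/\alpha$ and $d=\lceil T^{1-2/\alpha+\beta}\rceil$. By Lemma \ref{lem:grid} we may replace $Z$ by $W=\int\phi\,dL$. Put $X(t)=\langle W,\phi(t)\rangle/\sqrt\eps$.

If $W$ had the law $\gamma_D$, then $X(t)$ and $X'(t)$ would be Gaussian with bounded variances. The inequality
$$\sup_{[0,T]}|X|^n\le\frac1T\int_0^T|X|^ndt+n\int_0^T|X|^{n-1}|X'|\,dt,$$
for large $n$, would give $\sup|X|=o_\P(T^{\beta/8})$.

Under the true law, let $(t_*,z_*)$ be the first jump of $L$ after time $0$ with $|z_*|>x:=T^{1/\alpha-\beta/4}$. Since $T\nu(|z|>x)\to\infty$, we have $\P(t_*<T)\to1$. The kernel $u\mapsto\langle\phi(t_*),\phi(u)\rangle/\sqrt\eps$ has $L^2$ norm one and takes the value $\sqrt\eps$ at $t_*$.

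Given $(t_*,z_*)$, the variable $X(t_*)$ is therefore the sum of three terms. These are $z_*\sqrt\eps$, a centred variable of variance at most one, and the compensator of the large jumps up to time $t_*$. The compensator is bounded by
$$\sqrt{t_*}\int_{|z|>x}|z|\,\nu(dz)\le\big(t_*\,\nu(|z|>x)\big)^{1/2}=O_\P(1).$$
Thus $|X(t_*)|\ge T^{\beta/4}-O_\P(1)$, and $\sup|X|$ separates the two laws.
\end{proof}

Take $4<\alpha<8$ and a L\'evy density proportional to $|z|^{-1-\alpha}$ on $\{|z|>1\}$. Example \ref{ex:random} below provides sets with $\Delta_*\to0$ to which the proposition applies. So the eighth moment in Theorem \ref{thm:gauss} cannot be replaced by any lower one.

Beyond the thresholds of Theorem \ref{thm:gauss}, Whittle's model is not the law of the ordinates. It nevertheless gives the correct local likelihood for the coefficients.

\begin{theorem}\label{thm:lan}
Let $L$ be fixed, and let $(a_\vartheta,b_\vartheta)$ depend twice continuously differentiably on a finite-dimensional parameter. Suppose that Assumptions \ref{A1}--\ref{A4} hold in a neighbourhood of $\vartheta$, that $d\to\infty$ and that $d=O(T^{1-2/r})$. Put $\dot\ell_k=\nabla_\vartheta\log f_\vartheta(\omega_k)$ and assume that $d^{-1}\sum_{k\in S}\dot\ell_k\dot\ell_k^\top\to\mathcal I$. Let $\cP_\vartheta$ be the law of $(\cT_T(\omega_k))_{k\in S}$. Then, for every fixed $t$ and under $\cP_\vartheta$,
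$$\log\frac{d\cP_{\vartheta+t/\sqrt d}}{d\cP_\vartheta}=t^\top U_T-\frac12t^\top\mathcal It+o_\P(1),$$
where
$$U_T=\frac1{\sqrt d}\sum_{k\in S}\dot\ell_k\Big(\frac{|\cT_T(\omega_k)|^2}{2\pi f_\vartheta(\omega_k)}-1\Big)\xrightarrow{\ d\ }\mathcal N(0,\mathcal I).$$
\end{theorem}

\begin{proof}
Take the models with parameters $\vartheta$ and $\vartheta+t/\sqrt d$. Uniformly in $k$,
$$G(\omega_k)=1+O(d^{-1/2}),\qquad|G(\omega_k)|^2-1=t^\top\dot\ell_k/\sqrt d+O(1/d).$$
The term of order $m\ge3$ in \eqref{Delta} is at most $Cd^{-1}D^{m-1}T^{2-m}=O(\eps)$. Hence $\Delta_T^2\to t^\top\mathcal It$, and $\|R-R'\|\to0$ for
$$R'(u)=\frac1{2\sqrt d}\sum_{k\in S}t^\top\dot\ell_k\,|u_k|^2,\qquad u_k\in\R^2.$$
Since $\cA R'(Z)=t^\top U_T$, Theorem \ref{thm:main} and the Cram\'er--Wold device complete the proof.
\end{proof}

If $\mathcal I$ is invertible, the convolution theorem \cite[Chapter 8]{vdV} shows that $\mathcal I^{-1}$ is the efficiency bound for regular estimators based on these ordinates. The bound is the same as for Brownian noise, although the phases are available and the law of $L$ is known.

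\section{Illustrative examples}\label{sec4}

In this section the models are fixed and satisfy Assumptions \ref{A1}--\ref{A4} with the number of moments indicated. A \emph{window at $\omega_*$} is a set $S=\{k_0+1,\dots,k_0+d\}$ with $\omega_{k_0}\to\omega_*>0$ and $d=o(T)$.

\begin{example}[Consecutive frequencies]
Let $r=8$ and $\nu\ne0$. For a window and large $T$ we have $N_3=0$ and $N_4=4d^3+2d$. By Theorem \ref{thm:gauss}, the ordinates are asymptotically jointly Gaussian if and only if $d=o(T^{2/3})$. If $d\sim xT^{2/3}$, then $\Delta_*^2\to\kappa_4^2x^3/6$.

For the Variance Gamma noise simulated in \cite{FS}, normalised to unit variance, $\kappa_4=3$. For the two-sided Poisson noise there, $\kappa_4=1/20$; this noise is covered for continuous records.

For $S=\{1,\dots,d\}$ we have $N_3=3d(d-1)$. If $\kappa_3\neq0$, the threshold drops to $T^{1/2}$, and $d\sim x\sqrt T$ gives $\Delta_*^2\to\kappa_3^2x^2/2$.
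\end{example}

\begin{example}[Scattered frequencies]\label{ex:random}
Keep each Fourier frequency in a band $[\omega_*,3\omega_*/2]$ independently with probability $\pi_T$, where $T\pi_T\to\infty$. Then $d$ is of order $T\pi_T$ with probability tending to one, and $N_3=0$. Sorting quadruples by their number of distinct entries gives
$$\E N_4\le C(\pi_T^4T^3+\pi_T^3T^2+\pi_T^2T^2).$$
This is $o(T^2)$ when $\pi_T=o(T^{-1/4})$. So for every prescribed size $o(T^{3/4})$ there are deterministic sets of at least this size with $\Delta_*\to0$. The upper bound in Theorem \ref{thm:gauss} is therefore sharp.
\end{example}

\begin{example}[One threshold for each cumulant]
Let two models have the same $(a,b)$, and let their cumulants first differ at order $m\ge3$. Take $r=2m-2$ and $S=\{1,\dots,d\}$. Then $N_m\sim c_m(2d)^{m-1}$, where $c_m$ is the density at zero of a sum of $m$ independent uniform variables on $[-1/2,1/2]$. If $d\sim xT^{(m-2)/(m-1)}$, the terms of higher order in \eqref{Delta} are $O(\eps)$, and
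$$\Delta_T^2\to\frac{c_m(2x)^{m-1}}{m!}\big(\kappa_m^{(1)}-\kappa_m^{(0)}\big)^2.$$
By monotonicity in $S$, the total variation distance tends to $0$ below this scale and to $1$ above it. Thus successive cumulants become visible at $T^{1/2},T^{2/3},T^{3/4},\dots$. For $m\ge5$ this compares two laws which are both asymptotically singular to $\gamma_D$.
\end{example}

\begin{example}[Invertibility]
Consider two CARMA(2,1) models with the same $a$ and the same non-Gaussian noise, with $r=14$. Let their moving average polynomials be $\beta+z$ and $\beta-z$, where $\beta>0$. The spectral densities coincide, and $G=e^{i\varphi}$ with $\varphi(\omega)=-2\arctan(\omega/\beta)$. Take a window at $\omega_*$ with $d\sim xT^{6/7}$.

For large $T$, a tuple in $\mathcal Z_m$ has equally many positive and negative entries. So odd $m$ do not contribute, and the constant and linear Taylor terms of $\varphi$ cancel in $\sum_l\varphi(\omega_{k_l})$. The term of order $m$ in \eqref{Delta} is therefore $O(d^{m+3}/T^{m+2})$, which is negligible for $m\ge6$.

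For $m=4$ there are six sign patterns. Let $k_1+k_2=k_3+k_4$ in $S$, and put $u=k_1-k_3$ and $v=k_1-k_4$. Then
$$\varphi(\omega_{k_1})+\varphi(\omega_{k_2})-\varphi(\omega_{k_3})-\varphi(\omega_{k_4})=(\varphi''(\omega_*)+o(1))(2\pi/T)^2uv.$$
Since $\sum_{u,v}(d-|u|-|v|)_+u^2v^2\sim d^7/315$, we obtain
$$\Delta_T^2\to\frac{(2\pi)^4\kappa_4^2\,x^7}{1260}\Big(\frac{4\beta\omega_*}{(\beta^2+\omega_*^2)^2}\Big)^2.$$
Hence the ordinates in a window distinguish the two models consistently if and only if $d/T^{6/7}\to\infty$.
\end{example}

\section{Conclusion and Outlook}\label{sec5}

Under the hypotheses of Theorem \ref{thm:main}, the statistical distance between two L\'evy-driven CARMA models, seen through a set of Fourier ordinates, is a function of the Euclidean distance between their polyspectra on that set. It is the same for continuous records and for the non-equidistant grids of Assumption \ref{A3}. This gives the exact range of joint normality under eight moments, and it shows that Whittle's information can remain correct well beyond that range.

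Three cases are not covered. When $d$ is proportional to $T$, the tensors in \eqref{flat} are no longer small, and we expect the local likelihood to depend on the whole law of the noise. For pure jump noise with a singular L\'evy measure, we have treated only continuous records and frequencies bounded away from zero. Finally, for heavy-tailed noise, Proposition \ref{prop:heavy} shows that individual jumps become detectable, but it does not give the limit of the distance at that transition.

\end{document}
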